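# The price of cancellation in structured margin bounds: Lower bounds for chains and context-free grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian bound of Bartlett, Collins, McAllester and Taskar measures the distance between two structured labels by summing the norms of the feature vectors of the parts where they differ. It depends only logarithmically on the number of parts. We ask what it costs to add these vectors in groups of $k$ before taking norms. For chains with $\ell$ nodes, five states, real-valued features and Hamming loss, the worst-case sample complexity at excess risk $1/4$ and margin $\gamma\le 1/10$ is $k\ln(e\ell/k)/\gamma^2$, up to a factor $k^{o(1)}$, for all sufficiently large $k\le\ell$. The lower bound holds for every learning algorithm. In particular, using the Euclidean distance between the feature vectors of whole labels raises the complexity to $\ell^{1-o(1)}/\gamma^2$. We also give a fixed context-free grammar for which the Euclidean distance requires $\ell^{1/2-o(1)}$ sentences of length $\ell$ at margin $1/2$, although the nonzero part features of each sentence are orthonormal.

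## 1 Introduction

A structured classifier assigns to an input $x$ a composite label $y$, such as a tag sequence or a parse tree. In a linear model $y$ is a set of parts, each part has a feature vector, and the prediction maximizes $w\cdot\Phi(x,y)$, where $\Phi(x,y)$ is the sum of these vectors. A margin bound asks for a larger difference in score between labels that are further apart. The smaller the distance that it can use, the smaller its empirical term.

Bartlett, Collins, McAllester and Taskar [4] proved a bound that measures the distance between two competing labels directly, where the earlier bound of [18] went by way of the true label. This removes one use of the triangle inequality. A second use remains. The distance $E$ of [4] is a sum of norms of part vectors, so that

$$\|\Phi(x,y)-\Phi(x,y')\|\le E(x,y,y').$$

The two sides differ by a factor $\sqrt{\ell}$ when the labels disagree on $\ell$ orthonormal parts, and by an unbounded factor when features cancel. The left side gives the usual geometric margin. We ask how far the bound can be moved towards it.

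Our first result answers this question for chain Markov random fields, up to a subpolynomial factor. Let $E_k$ be the distance obtained by adding part vectors in groups of at most $k$ before taking norms. The proof in [4] extends to $E_k$, with a complexity term of order $k\ln(e\ell/k)/\gamma^2$. We show that, for large $k\le\ell$ and $\gamma\le1/10$, no learning algorithm improves on this by more than a factor $k^{o(1)}$. The hard chains have five states, Hamming loss, and real feature vectors with at most two nonzero entries. When $k=\ell$, every weight vector within distance $1/10$ of some unit vector has loss $o(1)$ on every example, and yet learning takes $\ell^{1-o(1)}$ examples.

That construction uses each feature many times in one input. Our second result shows that, in parsing, polynomial dependence on $\ell$ persists without such repetition. For a fixed grammar with distinct indicator features, $\ell^{1/2-o(1)}$ examples are needed at margin $1/2$, even if all distances are replaced by the diameter of the set of feature vectors.

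Known uniform bounds lie on one side or the other of this tradeoff. Collins [7] uses norms of whole feature vectors and pays the logarithm of the number of labels, which is linear in $\ell$. The bounds in [4, 8, 16, 18] charge for the parts separately. The stability bounds in [16] avoid both costs, but concern convex losses that compare each label with the true one. The minimax bounds of [5] are in terms of a combinatorial dimension. We know of no published lower bound for the margin losses studied here that grows with $\ell$.

The closest earlier ideas are those of Feldman [10], who used codes to defeat uniform convergence in convex optimization, and of Briët, Dvir and Gopi [6], who related locally decodable codes to slow uniform laws of large numbers. We too store a codeword in $w$. With an arbitrary loss function this would be enough, since the loss could run the decoder. Here the decoding must be done by the chain or the grammar, without loss of margin. For chains we use Barrington's theorem [3] and a device similar to the staggered comparisons in [9]. For grammars we use the sum-check protocol [14, 2] and the encoding behind Greibach's hardest context-free language [12].

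Two questions remain open: whether the factor $k^{o(1)}$ can be removed, and where in $[1/2,1]$ the exponent for grammars with orthonormal features lies.

## 2 The Setting

A *model* consists of a set of inputs $x$, finite label sets $\mathcal Y(x)$, a finite set of parts $R(x,y)$ for each label, part vectors $\phi(x,r)$, and a loss $L(x,y,\hat y)\in[0,1]$. We write $\Phi(x,y)=\sum_{r\in R(x,y)}\phi(x,r)$, and $F_w(x)$ for a label maximizing $w\cdot\Phi(x,y)$.

For two labels $\hat y$ and $y'$, give the sign $+$ to the parts that occur only in $y'$ and the sign $-$ to those that occur only in $\hat y$. Define

$$E_k(x,\hat y,y')=\min\sum_{G}\Big\|\sum_{r\in G}\pm\,\phi(x,r)\Big\|,$$

where the minimum is over partitions of these parts into groups $G$ of size at most $k$. Then $E_1\ge E_2\ge\dots\ge E_\infty$. The distance of [4] is $E_1$, and $E_\infty(x,\hat y,y')=\|\Phi(x,y')-\Phi(x,\hat y)\|$.

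For a nonnegative function $\rho$ and a unit vector $w$, the *confusable set* and the *margin loss* are

$$\mathcal C_\rho(x,w,\gamma)=\big\{\hat y:\ w\cdot(\Phi(x,y')-\Phi(x,\hat y))\le\gamma\rho(x,\hat y,y')\ \text{ for all }y'\in\mathcal Y(x)\big\},\tag{1}$$

$$\mathcal L_\rho(w,\gamma;x,y)=\max_{\hat y\in\mathcal C_\rho(x,w,\gamma)}L(x,y,\hat y).$$

For $\rho=E_1$ these are the definitions in [4]. Both can only shrink when $\rho$ or $\gamma$ decreases. By the Cauchy–Schwarz inequality, $\mathcal C_{E_\infty}(x,w,\gamma)$ contains $F_{w'}(x)$ whenever $\|w'-w\|\le\gamma$. We write $\mathcal L_\rho(w,\gamma,S)$ and $\mathcal L_\rho(w,\gamma,D)$ for the average margin loss on a sample $S$ and on a distribution $D$.

The *sample complexity* $n_\rho(\gamma)$ of a model is the least $n$ for which some learner, given $n$ independent examples from any $D$, has expected risk at most

$$\inf_{\|w\|=1}\mathcal L_\rho(w,\gamma,D)+\tfrac14 .$$

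The learner knows the model. It may be randomized and computationally unbounded, and its predictor need not be linear.

### 2.1 Two families of models

**Example 1: Chains.** A label is a sequence $y\in\{0,\dots,4\}^\ell$. With the convention $y_0=0$, its parts are the triples $(t,y_{t-1},y_t)$ for $t=1,\dots,\ell$. The loss is the fraction of nodes that are wrong.

**Example 2: Context-free grammars.** An input is a sentence of length $\ell$, and a label is a derivation under a grammar in Chomsky normal form. Its $\ell-1$ parts are its binary productions, each with its start, split and end positions. The loss is the fraction of the parts of $\hat y$ that are absent from $y$. This is the normalized form of the first parsing loss in [4].

### 2.2 Lower bounds from shattering

We say that a model is *$(m,\gamma,\epsilon)$-shattering for $\rho$* if it has inputs $x_1,\dots,x_m$ and labels $y_i^0,y_i^1\in\mathcal Y(x_i)$ with two properties.

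(a) $L(x_i,y_i^0,\hat y)+L(x_i,y_i^1,\hat y)\ge1-\epsilon$ for all $i$ and $\hat y$.

(b) For every $s\in\{0,1\}^m$ there is a unit vector $w_s$ with $\mathcal L_\rho(w_s,\gamma;x_i,y_i^{s_i})\le\epsilon$ for all $i$.

**Lemma 1.** *If a model is $(m,\gamma,\epsilon)$-shattering for $\rho$ and $\epsilon\le1/20$, then $n_\rho(\gamma)>m/4$.*

*Proof.* Draw $s$ uniformly, and let $D_s$ be uniform on the pairs $(x_i,y_i^{s_i})$. With $n\le m/4$ examples, the test index $i$ is unseen with probability at least $3/4$. In that case $s_i$ is independent of the prediction. By (a), the expected risk is at least $\frac38(1-\epsilon)>\epsilon+\frac14$. This holds for some fixed $s$, and (b) gives $\mathcal L_\rho(w_s,\gamma,D_s)\le\epsilon$. ∎

## 3 A Generalization Bound for Grouped Parts

We first record the upper bound. The argument is that of [4], with a union bound over a different set of directions. For a distribution $Q$ on weight vectors, $L(Q,D)$ and $L(Q,S)$ denote the true and empirical risks of $F_{w'}$, averaged over $w'\sim Q$.

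**Theorem 1.** *Suppose that each input $x$ has a set $\mathcal V(x)$ of at most $M$ vectors such that every difference $\Phi(x,y')-\Phi(x,\hat y)$ is a sum of members of $\mathcal V(x)$ whose norms total at most $\rho(x,\hat y,y')$. Fix $\epsilon,\delta\in(0,1)$ and $n\ge8$. Let $Q(w,\gamma)$ be the Gaussian with identity covariance and mean $\alpha w$, where $\alpha=\sqrt{2\ln(M/\epsilon)}/\gamma$. With probability at least $1-\delta$ over a sample $S$ of size $n$, for all unit $w$ and all $\gamma>0$,*

$$L(Q(w,\gamma),D)\le\mathcal L_\rho(w,\gamma,S)+\epsilon+\sqrt{\frac{\gamma^{-2}\ln(M/\epsilon)+\ln(n/\delta)}{2(n-1)}}.$$

*Proof.* The PAC-Bayesian theorem ([15]; see Eq. 9 of [4]) and Pinsker's inequality give the following. For a fixed prior $P$, with probability at least $1-\delta$, every $Q$ satisfies

$$L(Q,D)\le L(Q,S)+\sqrt{\frac{KL(Q\|P)+\ln(n/\delta)}{2(n-1)}}.$$

Take $P$ to be the standard Gaussian, so that $KL(Q(w,\gamma)\|P)=\alpha^2/2$.

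Fix $x$ and write $w'=\alpha w+g$, with $g$ standard Gaussian. With probability at least $1-Me^{-\alpha^2\gamma^2/2}=1-\epsilon$, we have $g\cdot v\ge-\alpha\gamma\|v\|$ for all $v\in\mathcal V(x)$. On this event let $\hat y=F_{w'}(x)$. For any $y'$, the difference $\Delta=\Phi(x,y')-\Phi(x,\hat y)$ satisfies

$$0\ge w'\cdot\Delta\ge\alpha\big(w\cdot\Delta-\gamma\rho(x,\hat y,y')\big).$$

Thus $\hat y\in\mathcal C_\rho(x,w,\gamma)$, and so $L(Q(w,\gamma),S)\le\mathcal L_\rho(w,\gamma,S)+\epsilon$. ∎

Take $\epsilon=\delta=1/12$ and let $w$ minimize the empirical margin loss. This shows that $n_\rho(\gamma)=O(\gamma^{-2}\ln(2M))$ for $\gamma\le1$.

For $E_k$ we take $\mathcal V(x)$ to be the signed sums of at most $k$ part vectors. A chain has at most $25\ell$ parts, so $M\le(50e\ell/k)^k$ for $k\le\ell$. For $E_\infty$ we take the differences themselves. There are $2^{O(\ell)}$ of these for a chain or a fixed grammar. Hence

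$$n_{E_k}(\gamma)=O\Big(\frac{k\ln(e\ell/k)}{\gamma^2}\Big)\ \text{ for chains},\qquad n_{E_\infty}(\gamma)=O\Big(\frac{\ell}{\gamma^2}\Big)\ \text{ for both examples}.\tag{2}$$

## 4 A Lower Bound for Chains

The next theorem shows that (2) is nearly the best possible. Write $\lambda(k)=\sqrt{\ln k\,\ln\ln k}$.

**Theorem 2.** *There are absolute constants $C$ and $k_0$ such that, for all $\ell\ge k\ge k_0$ and $0<\gamma\le1/10$, some chain model of length $\ell$ is $(m,\gamma,\epsilon)$-shattering for $E_k$, with*

$$m\ \ge\ \frac{k\ln(e\ell/k)}{\gamma^2}\,e^{-C\lambda(k)},\qquad \epsilon=5e^{-\lambda(k)}\le\frac1{20}.$$

*Each part vector has at most two nonzero entries. In particular, $n_{E_k}(\gamma)>m/4$.*

**Corollary 1.** *For $\gamma\le1/10$, the worst case of $n_{E_\infty}(\gamma)$ over chain models of length $\ell$ is $\ell^{1-o(1)}/\gamma^2$. There is also a fixed grammar for which the worst case of $n_{E_\infty}(1/10)$ over real-valued feature maps is $\ell^{1-o(1)}$.*

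*Proof.* The upper bounds are in (2). For chains, apply Theorem 2 with $k=\ell$ and use $E_\infty\le E_\ell$.

For the grammar, take the start symbol $\mathsf A_0$ and the rules $\mathsf A_a\to\mathsf X\,\mathsf A_{a'}$, $\mathsf A_a\to\#$ and $\mathsf X\to0\mid1$, where $a,a'\in\{0,\dots,4\}$. The derivations of a sentence in $\{0,1\}^{\ell-1}\#$ correspond, part by part, to the labels of a chain of length $\ell-1$. Assign distinct sentences to $\ell^{1-o(1)}$ of the shattered inputs. A part is wrong only if one of its two nodes is wrong, so (b) holds with $2\epsilon$. The labels $y_i^0$ and $y_i^1$ constructed below share no part, so (a) holds. ∎

The condition $\epsilon>0$ is necessary here. Suppose that the Hamming margin loss for $E_\infty$ is exactly zero on $(x,y)$, so that the confusable set is $\{y\}$. Starting from any other label $\hat y$, repeatedly pass to a label that witnesses the failure of (1). The score increases at each step, so the process ends at $y$. The triangle inequality then gives

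$$w\cdot(\Phi(x,y)-\Phi(x,\hat y))>\gamma\|\Phi(x,y)-\Phi(x,\hat y)\|.$$

On such data the structured perceptron [7], with normalized updates, makes at most $1/\gamma^2$ mistakes for every $\ell$. A vanishing fraction of wrong nodes is therefore enough to raise the cost of learning by a factor $\ell^{1-o(1)}$.

### 4.1 Codes and programs

The proof of Theorem 2 uses a code of nearly linear size with shallow decoders. Circuits have AND and OR gates of fan-in two, and negations. Given an encoding of messages and a set $T$ of coordinates, a circuit computes a message bit *safely against $T$* if, for every message, it returns that bit on every word that agrees with the codeword outside $T$.

**Lemma 2.** *There is an absolute integer constant $c$ with the following property. Let $q\ge4$ be a power of two, let $2\le h\le q$ and $\beta\ge1$ be integers, and put $m=\beta\lfloor q/h\rfloor^h$. Then there are*

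- *positive integers $d$ and $B$ with $qd\le B\le q^{h+c}$,*
- *an encoding of messages $s\in\{0,1\}^m$ by binary words $Z(s)$ of a common length, each with exactly $d$ ones, and*
- *for each $i\le m$, a list of $B$ circuits of depth at most $c\log_2q+\beta-1$,*

*such that, for every $i$ and every set $T$ of at most $d/10$ coordinates, all but at most $B/q$ circuits in list $i$ compute $s_i$ safely against $T$.*

The proof, which combines standard tools from coding theory, is in Appendix A.

A *program* is a sequence of instructions $(j,\pi^0,\pi^1)$, where $j$ is a coordinate and $\pi^0,\pi^1$ are permutations of $\{0,\dots,4\}$. On a word $z$ it starts in state $0$, and each instruction applies $\pi^{z_j}$ to the state.

**Lemma 3.** *For each circuit of depth $H$ there is a program with at most $2\cdot4^H$ instructions whose final state is the output of the circuit, and in which every instruction satisfies $\pi^0(a)\ne\pi^1(a)$ for all $a$.*

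*Proof.* Barrington's theorem [3] gives at most $4^H$ instructions whose product is the identity when the output is $0$, and a prescribed 5-cycle when it is $1$. We prescribe a cycle that sends $0$ to $1$.

For each instruction choose a permutation $\sigma$ with $\sigma(a)\notin\{\pi^0(a),\pi^1(a)\}$ for all $a$. One exists by Hall's theorem, because the allowed pairs form a bipartite graph on $5+5$ vertices with minimum degree at least three. Replace the instruction by $(j,\pi^0,\sigma)$ followed by $(j,\mathrm{id},\pi^1\circ\sigma^{-1})$. ∎

### 4.2 The construction

We begin with $\gamma=1/10$. Let $q$ be the least power of two with $q\ge e^{\lambda(k)}$. Let $h$ be the largest integer with $q^{h+3c+2}\le k$, and let $\beta=1+\lfloor\log_4(\ell/k)\rfloor$. For large $k$ we have $2\le h\le\ln k/\lambda(k)\le q$.

Apply Lemma 2, and use Lemma 3 to turn each circuit into a program of length at most $K=2\cdot4^{\beta-1}q^{2c}$. Our choices give

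$$d\le k,\qquad qB(K+1)\le4^{\beta-1}q^{h+3c+2}\le\ell.\tag{3}$$

To define the input $x_i$, divide the chain into $B$ consecutive blocks whose lengths differ by at most one. Assign one program from list $i$ to each block. A block has three kinds of positions, in the following order.

1. One *reset* position. The part $(t,a,a')$ is legal if $a'=0$.
2. One position for each *instruction* $(j_t,\pi_t^0,\pi_t^1)$. The part $(t,a,a')$ is legal if $a'=\pi_t^r(a)$ for some $r\in\{0,1\}$. This $r$ is unique by Lemma 3, and we say that the part *reads* $r$ from coordinate $j_t$.
3. *Copy* positions, which fill the rest of the block. The part $(t,a,a')$ is legal if $a'=a$.

A label is legal if all its parts are. Every assignment of reads to the instruction positions determines exactly one legal label. At this point nothing forces two reads of the same coordinate to agree.

The feature space has a basis vector $e_j$ for each coordinate of the code, and one more basis vector $e_0$. An illegal part has the vector $-e_0$. A legal part that reads $1$ at position $t$ has the vector

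$$v_t=e_{j_t}+\Big(\theta t-\frac{2}{3\sqrt d}\Big)e_0,\qquad\text{where }\theta=\frac1{200\,\ell^2}.$$

All other parts have the vector zero. Finally, let $y_i^b=(b,\dots,b)$ for $b\in\{0,1\}$, and define the unit vector

$$w_s=\frac35\,e_0+\frac4{5\sqrt d}\sum_jZ(s)_j\,e_j .$$

### 4.3 The confusable set

The next lemma is the main step. Its second assertion shows that cancellation makes distant reads agree, although the chain has too few states to remember them.

**Lemma 4.** *Every $\hat y\in\mathcal C_{E_k}(x_i,w_s,1/10)$ has the following properties.*

1. *It is legal.*
2. *For each coordinate $j$, the values that it reads from $j$ are nondecreasing along the chain.*
3. *The set $T$ of coordinates $j$ from which it reads a value other than $Z(s)_j$ at least once has size at most $d/10$.*

*Proof.* If a property fails, we exhibit a label $y'$ that violates (1). Write $\Delta=\Phi(x_i,y')-\Phi(x_i,\hat y)$. If the two labels have equal part vectors at a position, then their parts there either coincide or can be grouped into a pair with signed sum zero. Such positions contribute nothing to $E_k$.

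For the first property, suppose that $\hat y$ has $\nu\ge1$ illegal parts. Let $y'$ be the legal label that keeps the reads of the legal parts of $\hat y$ and reads $0$ at all other instruction positions. The part vectors differ only at the illegal positions, where $-e_0$ is replaced by zero. Hence $\Delta=\nu e_0$ and $E_k\le\nu$, while $w_s\cdot\Delta=3\nu/5$. This violates (1).

We may now assume that $\hat y$ is legal. Suppose that $y'$ is the legal label obtained by changing at most $k$ reads. Each changed position contributes one nonzero part vector, and these fit in one group. Hence $E_k=\|\Delta\|$ for every such $y'$.

For the second property, suppose that $t<t'$, that $j_t=j_{t'}$, and that $\hat y$ reads $1$ at $t$ and $0$ at $t'$. Exchange these reads. Then

$$\Delta=v_{t'}-v_t=\theta(t'-t)e_0,$$

so $w_s\cdot\Delta=\frac35\|\Delta\|>0$. This again violates (1).

For the third property, suppose that $|T|>d/10$. Choose $T'\subseteq T$ of size $\nu=\min(|T|,d)$, and correct exactly one wrong read of each coordinate in $T'$. By (3), at most $k$ reads change. We obtain

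$$\Delta=\sum_{j\in T'}\big(2Z(s)_j-1\big)\Big(e_j-\frac2{3\sqrt d}\,e_0\Big)+\xi e_0,\qquad|\xi|\le\theta\ell^2=\frac1{200}.$$

Each term of the sum has inner product $2/(5\sqrt d)$ with $w_s$. The sum has squared norm at most $\nu+4\nu^2/(9d)\le13\nu/9$. Since $\nu>d/10$,

$$w_s\cdot\Delta-\frac{\|\Delta\|}{10}\ \ge\ \Big(\frac2{5\sqrt{10}}-\frac{\sqrt{13}}{30}\Big)\sqrt\nu-\frac7{10}|\xi|\ \ge\ 0.006-0.0035>0.$$

This violates (1) and proves the lemma. ∎

*Proof (of Theorem 2).* Property (a) holds because $y_i^0$ and $y_i^1$ differ at every node. For (b), take $\hat y$ in the confusable set, and let $T$ be as in Lemma 4.

Call a block *inconsistent* if it reads both values from some coordinate. That coordinate belongs to $T$. Its reads change value at most once along the chain, so it makes at most one block inconsistent. There are therefore at most $|T|\le d\le B/q$ inconsistent blocks. By Lemma 2, at most $B/q$ blocks have a circuit that is unsafe against $T$.

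Consider any other block. Its reads, completed by $Z(s)$ on the coordinates that it does not read, form a single word that agrees with $Z(s)$ outside $T$. The block runs its program on this word, so all its copy positions carry the state $s_i$.

Each block has length at most $2\ell/B$. By (3), at most $\ell/q$ positions are not copy positions. Hence

$$L(x_i,y_i^{s_i},\hat y)\le\frac{2B}q\cdot\frac2B+\frac1q=\frac5q\le5e^{-\lambda(k)}.$$

We next count the inputs. For large $k$ we have $h\ln(2h)\le\lambda(k)$, and the maximality of $h$ gives $q^h>kq^{-3c-3}$. Also $\beta\ge\frac13\ln(e\ell/k)$. Therefore

$$\beta\lfloor q/h\rfloor^h\ge\beta q^h(2h)^{-h}\ge k\ln(e\ell/k)\,e^{-O(\lambda(k))}.$$

This proves the theorem for $\gamma=1/10$.

For smaller $\gamma$, take $J=\lfloor1/(100\gamma^2)\rfloor\ge1/(200\gamma^2)$ copies of the model, with disjoint inputs and orthogonal feature spaces. Given messages $s^1,\dots,s^J$, use the unit vector $J^{-1/2}(w_{s^1},\dots,w_{s^J})$. Its confusable sets at margin $1/(10\sqrt J)\ge\gamma$ are exactly those analyzed above. The number of inputs is multiplied by $J$. ∎

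## 5 A Lower Bound for Grammars with Orthonormal Features

We now require that, within each sentence, the nonzero part vectors be distinct standard basis vectors. Then $E_\infty=\sqrt{E_1}$, and no exact cancellation is possible. Let $\mathrm{diam}(x)$ be the maximum of $E_\infty(x,y,y')$ over all pairs of labels.

**Theorem 3.** *There is a fixed grammar in Chomsky normal form with the following property. For every large $\ell$ it has a model on sentences of length $\ell$, with features as just described, that is $(\ell^{1/2-o(1)},\,1/2,\,o(1))$-shattering for $\rho=\mathrm{diam}$. Hence both $n_{\mathrm{diam}}(1/2)$ and $n_{E_\infty}(1/2)$ are at least $\ell^{1/2-o(1)}$.*

The sentences have a special form. An *option* is a string $\triangleright\,u\bullet\bullet$, where $u$ is a string over two kinds of brackets, $[_0,\ ]_0$ and $[_1,\ ]_1$. A *menu* is a concatenation of options. We use sentences

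$$\square^{\,p}\ \mu_0\,\#\,\mu_1\,\#\cdots\#\,\mu_t,\tag{4}$$

where $p\ge1$ and each $\mu_j$ is a menu. The first menu has two options, which carry an extra *tag*, $0$ or $1$, just after $\triangleright$. A *selection* picks one option from each menu. It is *valid* if the selected bracket strings concatenate to a balanced string.

**Lemma 5.** *There is a fixed grammar in Chomsky normal form such that every derivation of a sentence (4) determines a valid selection, every valid selection arises in this way, and the following hold.*

1. *Each option has its own part, which occurs in a derivation exactly when the option is selected.*
2. *There are sets $\Pi_0$ and $\Pi_1$, each of $p-1$ parts, such that a derivation with tag $b$ contains $\Pi_b$ and is disjoint from $\Pi_{1-b}$.*

The proof is in Appendix B.

*Proof (of Theorem 3).* For a large integer $h$, let $g=\lceil h/\ln h\rceil$, and let $q$ be the least power of two with $q\ge4gh$. Fix a set $A\subset\mathbb F_q$ of size $g$. A message is a function $s:A^h\to\{0,1\}$, so $m=g^h$. Let $P_s$ be its interpolating polynomial, of degree less than $g$ in each variable.

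*The sentences.* For $a\in\mathbb F_q$, let $\mathrm{push}(a)$ be the $\log_2q$ opening brackets that spell $a$ in binary, and let $\mathrm{pop}(a)$ be the matching string of closing brackets. Enumerate $\mathbb F_q$ as $a_1,\dots,a_q$. Consider the tree of depth $h$ whose nodes at depth $j$ are the elements $v\in\mathbb F_q^j$, the children of $v$ being $(v,a_1),\dots,(v,a_q)$.

There is one sentence $x_u$ for each $u\in A^h$. In its first menu, the option with tag $b$ has the bracket string $\mathrm{push}(b)$. One menu then follows for each node of the tree, in preorder.

- A node at depth $j<h$ has one option for each univariate polynomial $f$ of degree less than $g$. Its bracket string is
$$\mathrm{pop}(f(u_{j+1}))\ \mathrm{push}(f(a_q))\cdots\mathrm{push}(f(a_1)).$$
- A leaf $v$ has the option $\mathrm{pop}(a)$ for each $a\in\mathbb F_q$. The part of this option has the basis vector $e_{v,a}$.

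All other parts have the vector zero.

Because the nodes are listed in preorder, the pop at each node is matched with the push made for it by its parent, or by the first menu in the case of the root. A valid selection is therefore an assignment of values $V(v)\in\mathbb F_q$ to the nodes with two properties. The root has the value of the tag. At each node $v$ of depth $j<h$, the map $a\mapsto V(v,a)$ is a polynomial of degree less than $g$ whose value at $u_{j+1}$ is $V(v)$.

Let $y_u^b$ be a fixed derivation for the constant assignment $V\equiv b$.

*The margin.* Put $N=q^h$ and

$$w_s=N^{-1/2}\sum_{v\in\mathbb F_q^h}e_{v,P_s(v)}.$$

The feature vector of a derivation is a sum of $N$ distinct basis vectors, so $\mathrm{diam}(x_u)\le\sqrt{2N}$. For $v$ at depth $j$, define $V^*(v)=P_s(v,u_{j+1},\dots,u_h)$. This assignment is valid. It has tag $s(u)$ and score $\sqrt N$.

Let $V$ be a valid assignment with the other tag. It differs from $V^*$ at the root. Wherever it differs from $V^*$ at an internal node, the two polynomials at that node are distinct, so it also differs at more than $q-g$ children. It therefore differs on a fraction at least $(1-g/q)^h\ge3/4$ of the leaves. Its score falls short of that of $V^*$ by at least

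$$\tfrac34\sqrt N>\tfrac12\sqrt{2N}\ge\tfrac12\,\mathrm{diam}(x_u).$$

Thus every derivation in $\mathcal C_{\mathrm{diam}}(x_u,w_s,1/2)$ has tag $s(u)$. By the second assertion of Lemma 5, (a) and (b) hold with $\epsilon=1-(p-1)/(\ell-1)$.

*The length.* There are $O(q^h)$ menus, each with at most $q^g$ options of length $O(q\log q)$. Without its prefix $\square^p$, the sentence therefore has a length $\ell_0\le q^{h+g+2}$ that does not depend on $u$. Given a large $\ell$, take the largest $h$ with $q^{h+g+3}\le\ell$, and put $p=\ell-\ell_0$. Then $\epsilon=\ell_0/(\ell-1)\le2/q=o(1)$.

Finally, $g=o(h)$, $\ln g=(1+o(1))\ln h$ and $\ln q=(2+o(1))\ln h$. By the maximality of $h$,

$$\ln\ell=(2+o(1))\,h\ln h,\qquad\ln m=(1+o(1))\,h\ln h .$$

Hence $m=\ell^{1/2-o(1)}$. The bounds on sample complexity follow from Lemma 1 and $E_\infty\le\mathrm{diam}$. ∎

## A Proof of Lemma 2

We compose a Reed–Muller code with several rounds of error reduction, and then pass to an indicator representation. The error reduction uses the expander construction of [1]. Repeated steps of this kind appear in [17, 11].

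**Lemma 6.** *There is an absolute constant $D_0$ such that, for every $N$, there is an encoding $\{0,1\}^N\to\{0,1\}^{2^{D_0}N}$ with a constant-depth decoding circuit for each message bit, having the following property. If $T$ contains a fraction $\tau\le1/10$ of the coordinates, then at most $\tau N/2$ of these circuits are unsafe against $T$.*

*Proof.* For some absolute $D_0$ and every $N$, there is a $D_0$-regular multigraph on $N$ vertices, with loops allowed, whose random walk matrix $W$ satisfies

$$\|Wf-\bar f\|\le\tfrac1{30}\|f-\bar f\|$$

for all $f\in\mathbb R^N$, where $\bar f$ is the mean of $f$. A fixed power of a constant-degree expander with added loops has this property [13].

Place the message bits on the vertices. For each vertex, list the $D_0$ bits at its neighbors and write down all $2^{D_0}$ parities of this list. These blocks form the codeword. Different lists give blocks that differ in half their positions.

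The decoder for a vertex finds a nearest valid block at each of its neighbors, extracts its own bit from each, and takes the majority. It reads a bounded number of bits and so has constant depth.

Call a vertex bad if at least a quarter of its block lies in $T$, and let $f$ be the indicator of the bad vertices. Then $\bar f\le4\tau\le2/5$. The blocks of all other vertices are decoded correctly, so the decoder at $v$ can be unsafe only if $(Wf)(v)\ge1/2$. The number of such $v$ is at most

$$100\,\|Wf-\bar f\|^2\le\frac{100}{900}\,\bar fN\le\frac{\tau N}2 .\qquad∎$$

*Proof (of Lemma 2).* We first encode a single message of $\lfloor q/h\rfloor^h$ bits.

*The outer code.* Identify the message with a function $s:A^h\to\{0,1\}$, where $A\subset\mathbb F_q$ has size $\lfloor q/h\rfloor$. Its interpolating polynomial $P_s$ has total degree at most $q-h\le q-2$. Fix an $\mathbb F_2$-linear map $\psi:\mathbb F_q\to\mathbb F_2$ with $\psi(1)=1$. The outer codeword consists of the $q^h$ bits $\psi(P_s(v))$.

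A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. So for every line through a point $u\in A^h$, the bit $s(u)$ is the parity of the outer bits at the other $q-1$ points of the line. These sets of points are disjoint, and there are $(q^h-1)/(q-1)\ge q^{h-1}$ of them.

*Error reduction.* Apply the encoding of Lemma 6 to the outer codeword $2\log_2q$ times in succession. The result $z(s)$ has length $d=q^{h+2D_0}$. For each line through $u$, form the circuit that undoes these rounds with the decoders of Lemma 6 and then takes the parity on the line. Its depth is $O(\log q)$.

Let $T_0$ be a set of at most $d/10$ coordinates of $z(s)$. Each round of decoding produces a word that is correct outside a set that depends only on $T_0$, and the density of this set is at least halved in each round. Thus all but at most $q^{h-2}$ outer bits are recovered safely. Since the sets of points on the lines are disjoint, at most a fraction $1/q$ of the circuits for $u$ are unsafe against $T_0$.

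Repeat the whole list of circuits until its length $B$ first reaches $qd$. The original list has length at most $d$, so $B\le2qd$. The fraction of unsafe circuits is unchanged.

*The indicator representation.* Split a message of $\beta\lfloor q/h\rfloor^h$ bits into $s^1,\dots,s^\beta$. The word $Z(s)$ has coordinates $(j,a)\in\{1,\dots,d\}\times\{0,1\}^\beta$, and

$$Z(s)_{j,a}=1\quad\text{if and only if}\quad a=\big(z(s^1)_j,\dots,z(s^\beta)_j\big).$$

It has exactly $d$ ones. The bit $z(s^p)_j$ is the OR of the $2^{\beta-1}$ coordinates $(j,a)$ with $a_p=1$. Substituting these ORs for the inputs of the circuits above adds $\beta-1$ to the depth.

If $T$ has at most $d/10$ coordinates, its projection $T_0$ to $\{1,\dots,d\}$ has size at most $d/10$, and every OR with $j\notin T_0$ is computed correctly. The lemma follows for a sufficiently large absolute $c$. ∎

## B Proof of Lemma 5

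For the moment, regard $\mathsf M$, $\mathsf P_0$ and $\mathsf P_1$ as terminals. Consider the rules

$$\mathsf S\to\mathsf P_b\ \mathsf U\triangleright b\ \mathsf D\ \mathsf M\ \mathsf U,$$

$$\mathsf D\to\varepsilon\ \ \big|\ \ [_b\ \mathsf D\ ]_b\ \mathsf D\ \ \big|\ \ \mathsf M\ \mathsf U\ \#\ \mathsf U\triangleright\mathsf D,$$

$$\mathsf U\to\varepsilon\ \ \big|\ \ a\ \mathsf U.$$

Here $b\in\{0,1\}$, and $a$ ranges over the brackets, the tags, $\triangleright$ and $\bullet$. The symbol $\mathsf D$ generates the balanced bracket strings with copies of $\mathsf M\,\mathsf U\,\#\,\mathsf U\,\triangleright$ inserted at arbitrary places. The language therefore consists of the words

$$\mathsf P_b\ g_0\triangleright b\,u_0\,\mathsf M\,g_0'\ \#\ g_1\triangleright u_1\,\mathsf M\,g_1'\ \#\cdots\#\ g_t\triangleright u_t\,\mathsf M\,g_t',\tag{5}$$

where $u_0u_1\cdots u_t$ is balanced and the $g_j,g_j'$ are strings generated by $\mathsf U$.

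Every such word has length at least two. The language thus has a grammar in which every right side has exactly two symbols: take a Chomsky normal form and substitute its lexical rules into its binary rules. In that grammar, replace each terminal $a$ other than $\mathsf M,\mathsf P_0,\mathsf P_1$ by a new nonterminal $\bar a$ with the rule $\bar a\to a$. Then make $\mathsf M$ and $\mathsf P_b$ nonterminals, with the rules

$$\mathsf M\to\bar\bullet\ \bar\bullet,\qquad\mathsf P_b\to\bar\square\ \mathsf P_b\ \big|\ \square,\qquad\bar\square\to\square .$$

The result is in Chomsky normal form.

A derivation of (4) consists of a derivation of a word (5), followed by the expansion of its symbols $\mathsf M$ and $\mathsf P_b$. The separators $\#$ align the pieces of (5) with the menus. Within a menu, a substring that starts with $\triangleright$, continues with brackets (after a tag, in the first menu) and ends with $\bullet\bullet$ must be an option. The derivation therefore determines a valid selection. Conversely, a valid selection gives a word (5) in which $g_j$ and $g_j'$ hold the options that were not selected.

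The part of an option is the production $\mathsf M\to\bar\bullet\,\bar\bullet$ over its last two symbols. It occurs exactly when that option is selected. The only source of $\square$ is the single symbol $\mathsf P_b$ in (5), which has a unique derivation of $\square^p$. We take $\Pi_b$ to be the $p-1$ binary productions of that derivation. ∎
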